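# SIGN-DEGREE RATE LADDER FOR LOSS-DRIVEN ADAPTATION IN STREAMING REGRESSION WITH SMALL JUMPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adam, AdaGrad, plateau schedulers and error-triggered restarts decide how fast to forget from squared gradients or past losses. Neither shows the sign of a residual. We determine what this costs in linear-Gaussian streaming regression with a known subspace, isotropic design, known noise level, and fixed rank and amplitude.

Suppose there are $\sqrt T$ well-spaced coefficient jumps, which may be as small as $T^{-1/12}$. Fixed windows are known to have dynamic regret of order $T^{3/4}$, and likelihood-ratio restarts $\sqrt T\log T$. We find infinitely many rungs in between. Consider a learner whose prediction is affine in the signs of its past residuals, with weights that depend arbitrarily on covariates and past losses. If the weights never shrink, its regret is $\Omega(T^{2/3})$. This covers Adam and AdaGrad under every nonnegative loss-driven learning-rate schedule. If the weights may shrink, the bound is $\Omega(T^{5/8})$. For predictions of degree $D$ in the signs it is $\Omega(T^{1/2+1/(2D+6)})$.

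For each fixed class we construct a member that matches the bound up to logarithms. We also determine, up to logarithms, the rate for any number $K\ge2$ of well-spaced jumps and any minimum jump size up to the amplitude. The polynomial separation disappears when that size is constant.

## 1 INTRODUCTION

A learner that tracks a jumping regression coefficient must decide when old data have become misleading. Anonymous (2026), cited below as [RL], orders three answers into a rate ladder. With $\sqrt T$ well-spaced jumps, decaying-step SGD has linear regret, the best fixed window has regret $\Theta(T^{3/4})$, and restarting on a generalized likelihood ratio (GLR) test gives the optimal $\Theta(\sqrt T\log T)$. The last guarantee is uniform in the jump size.

The impossibility theorem of [RL] expressly leaves out Adam, AdaGrad, restarts, and step sizes that can grow after a change. Can these methods reach the top rung? Many of them share one feature: a residual's sign sets the direction of an update, but only its magnitude enters the gains and the restart decisions. We show that this feature alone rules out the top rung, however elaborate the controller is.

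**Contributions.** We grade learners by their degree $D$ as polynomials in their residual signs. The index $D=0$ denotes affine learners whose weights never shrink. In the model of §3, with $K$ jumps of size at least $\Delta_0$ spaced $J=\lfloor T/(K+1)\rfloor$ apart, we prove the following.

1. **A lower bound for loss-driven adaptation.** By Theorem 3, every learner of class $D$ has regret $\Omega(K\min\{\Delta_0^{-2},J^{1/(D+3)}\})$. Clipping is allowed, and the constant depends on neither $D$ nor the rank.
2. **Matching learners.** By Theorem 5 and Corollary 6, the bound is attained up to logarithms for each fixed $D$ and rank. For $D\ge1$ our learner perturbs its own prediction in order to read an accumulated gradient from its loss.
3. **An infinite ladder.** Table 1 holds on a single class of paths. By Corollary 7, coming within logarithmic factors of the top rung on this class requires degree $\Omega(\log T/\log\log T)$.

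Table 1: Best worst-case regret for $K=\lfloor\sqrt T\rfloor$, $\Delta_0=T^{-1/12}$, unit noise, and fixed rank and amplitude $A\ge1$.

| Learner class | Regret | Reference |
|---|---|---|
| Decaying-step SGD | $\Omega(T)$ | [RL], Thm. 1 |
| Fixed-window least squares | $\Theta(T^{3/4})$ | [RL], Thm. 2, Cor. 7 |
| $\mathcal L_0$, containing Adam and AdaGrad | $\tilde\Theta(T^{2/3})$ | Cor. 7 |
| $\mathcal L_1$, containing loss-selected windows | $\tilde\Theta(T^{5/8})$ | Cor. 7 |
| $\mathcal L_D$, $D$ fixed | $\tilde\Theta(T^{1/2+1/(2D+6)})$ | Cor. 7 |
| All learners | $\Theta(\sqrt T\log T)$ | [RL], Thm. 5, Cor. 6 |

**Main technical ideas.** First, a jump of size $\Delta$ takes about $\Delta^{-4}$ rounds to show in the residual magnitudes. Ignoring it for that long costs $\Delta^{-2}$. Second, a learner with small regret on a block behaves almost as if its residuals were i.i.d., which removes the feedback between gains and errors. Third, over such a block the jump can inflate the mean square of a degree-$D$ polynomial in the signs by at most about $\Delta^{-2D}$. A learner that reacts in time must therefore pay about $\Delta^{2D}$ on every quiet block. If its weights never shrink, it must pay a constant.

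**Notation.** The symbol $\odot$ denotes the coordinatewise product and $x^{\odot D}$ the coordinatewise power. The notation $\tilde\Theta$ hides powers of $\log T$.

## 2 Related Work

**Online learning under drift.** For unrestricted learners, logarithmic regret per change is established by Gafni et al. (2026) for means and by [RL] for regression. Baby & Wang (2019), building on Donoho & Johnstone (1998), prove that fixed linear maps of the responses are polynomially suboptimal under a total-variation budget. That argument and the fixed-window bound of [RL] need weights that do not depend on the responses. Our classes allow arbitrary dependence through the losses. Our block dichotomy is modeled on the jump-charging lemma of [RL] and on change-of-measure delay bounds (Lai, 1998).

**Adaptive gains.** Error-driven forgetting factors and step sizes are classical in adaptive filtering (Fortescue et al., 1981; Kwong & Johnston, 1992). AdaGrad (Duchi et al., 2011) and Adam (Kingma & Ba, 2015) use squared gradients. Sahu et al. (2026a) prove lower bounds for momentum SGD under drift, and Sahu et al. (2026b) compare Adam with SGD. We know of no earlier minimax rate over all loss-driven controllers.

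**Error-based drift detection.** Monitoring a model's error is standard practice (Gama et al., 2004). Its weakness relative to monitoring the score is known (Zhang et al., 2020), as is the existence of drifts that it misses (Hinder et al., 2023). The first idea above quantifies this familiar weakness. What we add is the optimal regret when the monitored learner also updates from signed residuals and can influence its own losses.

With function-value feedback alone, information must be bought with regret (Shamir, 2013), and a $T^{2/3}$ rate arises under a fixed variation budget (Besbes et al., 2015). Those learners receive no gradients. Our perturbations resemble auxiliary signals for fault detection (Campbell & Nikoukhah, 2004). Our lower bound borrows the projected likelihood ratio of the low-degree method (Kunisky et al., 2019), but assumes no conjecture.

## 3 Problem Setting and Sign-Degree Classes

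**Model.** We use the known-subspace model of [RL] with isotropic design, projected onto the subspace and scaled to unit noise. In round $t$ the learner chooses $\hat a_t\in\mathbb R^r$ and then observes
$$z_t\sim\mathcal N(0,I_r),\qquad y_t=z_t^\top a_t+\varepsilon_t,\qquad \varepsilon_t\sim\mathcal N(0,1).$$
Covariates and noises are independent. The path $(a_t)$ is fixed in advance and satisfies $\|a_t\|\le A$. The regret is
$$\mathrm{Reg}_T=\tfrac12\,\mathbb E\sum_{t\le T}\|\hat a_t-a_t\|^2.$$

Throughout, $2\le K<T$, $0<\Delta_0\le A$ and $J=\lfloor T/(K+1)\rfloor$. The class $\mathcal C$ consists of the paths with at most $K$ changes, all of size at least $\Delta_0$, whose segments all have length at least $J$.

**Signs and magnitudes.** Write the residual as
$$e_t=y_t-z_t^\top\hat a_t=s_tm_t,\qquad m_t=|e_t|,\quad s_t\in\{\pm1\}.$$
Responses can be recovered recursively from residuals. Every learner therefore has the form $\hat a_t=F_t(\omega;z_{<t},m_{<t};s_{<t})$, where $\omega$ is a random seed. A quantity is *sign-blind* if it is a function of $\omega$ and of the covariates and magnitudes observed so far. Examples are the loss $m_t^2/2$ and the outer product $m_t^2z_tz_t^\top$ of the gradient.

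**Definition 1** (Sign degree)**.** *For $D\ge1$, a learner is in $\mathcal L_D$ if every $F_t$ is a polynomial of degree at most $D$ in $s_{<t}$ with sign-blind coefficients. It is in $\mathcal L_0$ if*
$$F_t=c_{t,0}+\sum_{1\le i<t}c_{t,i}\,s_i\tag{1}$$
*with sign-blind vectors $c_{t,i}$, and $\|c_{t,i}\|$ is nondecreasing in $t$ for every $i\ge1$.*

*Two learners are* companions *if, on every sequence of covariates and residuals, their first $t$ predictions agree whenever the first $t$ predictions of either one have norm below $A$. A learner is in the clipped class $\overline{\mathcal L}_D$ if its continuation from every seed and every history has a companion in $\mathcal L_D$.*

Thus $\mathcal L_0\subset\mathcal L_1\subset\cdots$. Fixing the early signs preserves both degree and monotonicity, so $\mathcal L_D\subset\overline{\mathcal L}_D$. Memory and computation are unrestricted.

**Proposition 2** (Members)**.** *Let all gains and weights below be sign-blind.*

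*(a) The rule $\hat a_{t+1}=\hat a_t+\eta_t\odot\sum_{i\le t}\alpha_{t,i}e_iz_i$, with $\eta_t\in[0,\infty)^r$ and $\alpha_{t,i}\ge0$, is in $\mathcal L_0$.*

*(b) The rule $\hat a_{t+1}=\hat a_t+e_tk_t$, with any gain $k_t\in\mathbb R^r$, is in $\mathcal L_0$.*

*(c) The rule $\hat a_t=w_{t,0}+\sum_{i<t}w_{t,i}y_i$ is in $\mathcal L_1$.*

*Projecting the iterates of (a) or (b), or the predictions of (c), onto a centered ball of radius at least $A$ gives a member of the corresponding clipped class.*

*Proof.* In (a), $c_{t,i}=m_iz_i\odot\sum_{j=i}^{t-1}\alpha_{j,i}\eta_j$, and each coordinate is nondecreasing in absolute value. In (b), $c_{t,i}=m_ik_i$. In (c), use $y_i=z_i^\top\hat a_i+m_is_i$ and induction. A companion of a projected rule is obtained by switching the projection off after the given history. □

Part (a) contains SGD, heavy ball, AdaGrad, RMSProp and Adam, with any nonnegative learning rates computed from past losses. Part (b) contains Polyak steps, full-matrix AdaGrad, and recursive least squares with loss-driven forgetting. Part (c) contains least squares on a window chosen by any detector that watches the learner's own losses. The proposition does not cover GLR or expert mixtures, which evaluate models that were not played.

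### 3.1 Theorem 3: Impossibility for Loss-Driven Learners

**Theorem 3** (Lower bound)**.** *There is $c>0$, depending only on $A$, such that for all $r\ge1$ and $D\ge0$, every learner in $\overline{\mathcal L}_D$ satisfies*
$$\sup_{\mathcal C}\mathrm{Reg}_T\ \ge\ c\,K\min\{\Delta_0^{-2},\,J^{1/(D+3)}\}.$$

The learner may know all parameters. The hard paths take just two values, on any prescribed line. Taking $r$ to be the ambient dimension therefore covers optimizers that run outside the subspace as well.

**Proof idea.** A segment holds about $J\Delta^4$ blocks of length $\Delta^{-4}$, and the jump is placed at the start of a random one. The learner either misses it for a whole block, at cost $\Delta^{-2}$, or pays $\Delta^{2D}$ on most blocks. These costs balance at $\Delta^{-2}=J^{1/(D+3)}$. Section A gives the proof and an extension to mini-batches.

## 4 Attaining Every Rung

A sign-blind controller cannot compute a gradient sum. It can, however, add a small multiple of that sum to the prediction and watch whether the loss rises. On stationary data the perturbation is tiny, and raising it to the power $D$ makes it cheaper still. The perturbation is withdrawn afterwards, which $\mathcal L_0$ forbids.

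### 4.1 Algorithm: Mini-Batch SGD with Loss Tests and Probes

Let $\lambda=\lceil C_0\log T\rceil$, with $C_0=C_0(r,A,D)$ large enough. Let $N$ be the power of two in $[\lambda^2,2\lambda^2)$. The parameter $n\ge N$ is a power of two or $\infty$.

**Definition 4** (The learner $\mathrm{Probe}(D,n)$)**.** *Keep a base vector $b$, initially $0$. In a* data round, *predict $b$ and record $g_t=e_tz_t\mathbf 1\{m_t\|z_t\|\le T\}$. Write $g_I=\sum_{t\in I}g_t$.*

1. ***Batches.*** *An epoch consists of batches of $N,2N,4N,\dots$ data rounds. If $D=0$, the lengths are capped at $n$. A* cell *is a dyadic sub-block of a batch with at least $N$ data rounds.*
2. ***Tests.*** *In every batch except the first of its epoch, examine each cell $I$ as soon as it is complete, shorter cells first. Raise an alarm if*
$$\sum_{t\in I}(m_t^2-1)>3\lambda\sqrt{|I|}.$$
*If there is no alarm, $D\ge1$ and $|I|\ge n$, spend the next $\lambda$ rounds, called* probe rounds, *predicting $b+p_I$, where*
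$$p_I=\Big(\frac{g_I}{3\lambda n^{1/4}\sqrt{|I|}}\Big)^{\odot D}.$$
*Then raise an alarm if any of these rounds had $m_t>\lambda$.*
3. ***Updates.*** *An alarm discards the current batch, keeps $b$, and starts a new epoch. When a batch $I$ and its tests finish without alarm, set $b\leftarrow b+g_I/|I|$.*

Alarms and the schedule depend only on magnitudes. The weight of a sign in $b$ is zero until its batch finishes and constant afterwards, and $p_I$ has degree $D$. Hence $\mathrm{Probe}(D,n)\in\mathcal L_D$.

### 4.2 Sufficiency

**Theorem 5** (Upper bounds)**.** *Fix $r$, $A$ and $D\ge0$. There are $C$ and $T_0$, depending only on them, such that the following hold for $T\ge T_0$.*

*(i) Let $n$ be the least power of two that is at least $\max\{N,J^{2/(D+3)}\}$. On every path with at most $K$ changes, with no condition on spacing or jump size, $\mathrm{Probe}(D,n)$ has*
$$\mathrm{Reg}_T\le CKJ^{1/(D+3)}\log^7T.$$

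*(ii) If $J\ge10^6\lambda^2(1+\Delta_0^{-4})$, then $\mathrm{Probe}(0,\infty)$ has $\sup_{\mathcal C}\mathrm{Reg}_T\le CK\Delta_0^{-2}\log^3T$.*

The proof is in Section B.

### 4.3 Lower-Bound Comparison

**Corollary 6** (Minimax rate of each class)**.** *Fix $r,A,D$ and put $\Phi=\min\{\Delta_0^{-2},J^{1/(D+3)}\}$. For $T\ge T_0$,*
$$cK\Phi\ \le\ \inf_{\overline{\mathcal L}_D}\sup_{\mathcal C}\mathrm{Reg}_T\ \le\ \inf_{\mathcal L_D}\sup_{\mathcal C}\mathrm{Reg}_T\ \le\ CK\Phi\log^8T.$$

*Proof.* The lower bound is Theorem 3. If the condition of Theorem 5(ii) holds, take the better of the two learners. Otherwise $J^{1/(D+3)}\le\sqrt J\le C\lambda\Delta_0^{-2}$, and part (i) suffices. □

The first GLR bound of [RL], its Theorem 4, carries a factor $\Delta_0^{-2}$, which its Theorem 5 removes. For learners of class $D$ that factor is unavoidable, down to $\Delta_0=J^{-1/(2D+6)}$.

**Corollary 7** (The ladder)**.** *Fix $r,A$, and let $K=\lfloor\sqrt T\rfloor$ and $\Delta_0=T^{-1/12}$. For fixed $D$, the minimax regret of $\mathcal L_D$ and of $\overline{\mathcal L}_D$ on $\mathcal C$ is $\tilde\Theta(T^{1/2+1/(2D+6)})$. GLR has regret $O(\sqrt T\log T)$ on $\mathcal C$. A learner in $\overline{\mathcal L}_{D}$ with worst-case regret $\sqrt T\log^{O(1)}T$ needs $D=\Omega(\log T/\log\log T)$.*

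*Proof.* Here $J\asymp\sqrt T$ and $\Phi=J^{1/(D+3)}$, so Corollary 6 gives the first claim. For fixed $r,A$, Theorem 5 of [RL] bounds the regret of GLR by $O(K\log T)$ whenever all segments have length at least $C(1+\Delta_0^{-2})\log T$. This holds for large $T$. The last claim follows because the constant in Theorem 3 does not depend on $D$. □

**Conclusion and scope.** Uniformity in the jump size separates likelihood-ratio restarts from every loss-driven method in Proposition 2. The upper bounds concern the best member of each class; we do not claim that Adam itself attains $T^{2/3}$. They use isotropic Gaussian design and a known noise level, and the logarithms and the dependence on $r$ are not optimized. Rules that correlate successive gradients, or take the sign of a momentum vector, lie outside Proposition 2.

## A Proof of Theorem 3: Necessity

**Roadmap.** Lemma 8 separates the information in signs and magnitudes. Lemma 9 replaces the learner's residuals by i.i.d. ones. Lemma 10 turns small regret into small coefficients. Proposition 11 is the dichotomy for one block, and the last part sums over blocks.

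Consider a deterministic learner $F$ on rounds $1,\dots,2n$. We compare two kinds of laws for $(z_t,e_t)_{t\le2n}$. In both, $z_t$ is a fresh standard Gaussian vector.

- Under the *closed-loop* law $P_a$, the target is $a$. Given the past and $z_t$, we have $e_t\sim\mathcal N(z_t^\top(a-F_t),1)$.
- Under the *open-loop* law $Q_h$, the pairs are i.i.d., with $e_t\sim\mathcal N(z_t^\top h,1)$ given $z_t$.

Let $\mathcal M=\sigma(z_t,m_t:t\le2n)$. For a fixed $a$, put
$$\rho=\min\{1,A^2/4\},\qquad X=\sum_{t\le2n}\|F_t-a\|^2,\qquad f=\min\{X/\rho,1\}.$$

**Lemma 8** (Magnitudes are second order)**.** *If $e=sm\sim\mathcal N(\mu,1)$, then $\mathbb E[s\mid m]=\tanh(\mu m)$. The KL divergence of the law of $m$ from its law at $\mu=0$ is at most $\mu^4/2$. For $\mu=z^\top h$, this bound has mean $\frac32\|h\|^4$.*

*Proof.* The density ratio of $e$ is $\exp(\mu sm-\mu^2/2)$. This gives the conditional mean and shows that $m$ has density ratio $\ell=\exp(-\mu^2/2)\cosh(\mu m)$. By Jensen's inequality the divergence is at most $\log\mathbb E_0\ell^2=\log\cosh(\mu^2)\le\mu^4/2$. Finally, $\mathbb E(z^\top h)^4=3\|h\|^4$. □

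**Lemma 9** (Opening the loop)**.** *For every learner and all $a,h$, each of $\mathbb E_{Q_h}f$ and $\mathbb E_{P_{a+h}}f$ is at most three times the other.*

*Proof.* Let $\nu$ be the first $t$ with $\sum_{i\le t}\|F_i-a\|^2\ge\rho$, or $\infty$ if there is none. The event $\{t<\nu\}$ is determined before round $t$. Let $\tilde P$ give $e_t$ the conditional law
$$\mathcal N\big(z_t^\top h+z_t^\top(a-F_t)\mathbf 1\{t<\nu\},\,1\big).$$
The laws $\tilde P$ and $P_{a+h}$ agree on the rounds before $\nu$, and these rounds determine $f$. Hence $\mathbb E_{\tilde P}f=\mathbb E_{P_{a+h}}f$.

Since $\sum_{t<\nu}\|F_t-a\|^2\le f$, the chain rule gives
$$\mathrm{KL}(\tilde P\|Q_h)\le\tfrac12\mathbb E_{\tilde P}f,\qquad \mathrm{KL}(Q_h\|\tilde P)\le\tfrac12\mathbb E_{Q_h}f.$$
Let $p,q$ be the two densities. As $0\le f\le1$, the triangle inequality in $L^2$ gives
$$\big|(\mathbb E_{\tilde P}f)^{1/2}-(\mathbb E_{Q_h}f)^{1/2}\big|\le\|\sqrt p-\sqrt q\|_2.$$
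The square of the right side is at most either divergence. The claim follows from $(1+2^{-1/2})^2<3$. □

**Lemma 10** (Small coefficients)**.** *Let $F\in\mathcal L_D$ with $D\ge1$, and let $V=\mathbb E_{Q_0}[X\mid\mathcal M]$. Then $\mathbb E_{Q_0}[X^2\mid\mathcal M]\le9^DV^2$, and for $0<v\le\rho$,*
$$Q_0(V>v)\le24\cdot9^D\,v^{-1}\,\mathbb E_{P_a}\min\{X,\rho\}.$$

*Proof.* Under $Q_0$ and given $\mathcal M$, the signs are independent and uniform, and $X$ is a sum of squares of polynomials of degree at most $D$. Bonami's lemma (O'Donnell, 2014, §9.1) states that each such polynomial $p$ satisfies $\mathbb Ep^4\le9^D(\mathbb Ep^2)^2$. Minkowski's inequality gives the first claim.

The Paley–Zygmund inequality now gives $Q_0(X\ge V/2\mid\mathcal M)\ge9^{-D}/4$. Therefore
$$\mathbb E_{Q_0}f\ge Q_0(V>v)\cdot\frac{9^{-D}}4\cdot\frac v{2\rho}.$$
Apply Lemma 9 with $h=0$. □

Fix the constants $\gamma=10^{-4}$, $\Delta_*=\min\{A,10^{-3}\}$ and $c_0=10^{-12}\rho$. For $0<\Delta\le\Delta_*$, set $n=\lfloor\gamma\Delta^{-4}\rfloor$ and $B=n\Delta^2$. Then
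$$\gamma/2\le n\Delta^4=B\Delta^2\le\gamma,\qquad B\ge50.\tag{2}$$

**Proposition 11** (Block dichotomy)**.** *Let $\|a\|,\|a'\|\le A/2$ and $\|a'-a\|=\Delta\le\Delta_*$. If $F$ has a companion in $\mathcal L_D$, where $D\ge0$, then*
$$\mathbb E_{P_a}\sum_{t\le2n}\|F_t-a\|^2\ge c_0\Delta^{2D}\qquad\text{or}\qquad\mathbb E_{P_{a'}}\sum_{t\le n}\|F_t-a'\|^2\ge B/8.$$

*Proof.* Define the event
$$\mathcal H=\Big\{\max_{t\le n}\|F_t-a\|<A/2,\quad\sum_{t\le n}\|F_t-a'\|^2\ge B/4\Big\}.$$
It suffices to prove
$$\mathbb E_{P_a}\min\{X,\rho\}<c_0\Delta^{2D}\quad\Longrightarrow\quad P_{a'}(\mathcal H)\ge\tfrac12.\tag{3}$$
On the same covariates and noise, two companions coincide until both first reach norm at least $A$. Reaching it forces $X\ge\rho$, and reaching it by round $n$ excludes $\mathcal H$. Both sides of (3) are thus the same for $F$ and its companion. We may assume that $F\in\mathcal L_D$ and that the left side of (3) holds.

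*Case 1: $D\ge1$.* Put $h=a'-a$, $\beta_t=\tanh(m_tz_t^\top h)$ and $S=\sum_{t\le2n}\beta_t^2$. Let
$$v=\frac{\rho}{20\,(603B)^D},\qquad\mathcal G=\{V\le v,\ S\le200B\}\in\mathcal M.$$
By Lemma 10 and (2),
$$Q_0(V>v)\le480\,(c_0/\rho)\,(5427B\Delta^2)^D\le0.01.$$
Also $\mathbb E_{Q_0}S\le2B$, so $Q_0(S>200B)\le0.01$. By Lemma 8, the divergence of $Q_h$ from $Q_0$ on $\mathcal M$ is at most $3\gamma$. Pinsker's inequality gives $Q_h(\mathcal G^c)\le0.04$.

Given $\mathcal M$, the likelihood ratio of the signs under $Q_h$ relative to $Q_0$ is $\prod_t(1+\beta_ts_t)$. Its projection onto polynomials of degree at most $2D$ has squared norm
$$\sum_{|I|\le2D}\ \prod_{t\in I}\beta_t^2\le(1+S)^{2D}.$$
The degree of $X$ is at most $2D$. Cauchy–Schwarz and Lemma 10 therefore give, on $\mathcal G$,
$$\mathbb E_{Q_h}[X\mid\mathcal M]\le3^DV(1+S)^D\le\rho/20.$$
Thus $\mathbb E_{Q_h}f\le0.09$, and Lemma 9 gives $P_{a'}(X\ge\rho)\le0.27$. When $X<\rho$, every $\|F_t-a\|$ is below $A/2$, and
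$$\Big(\sum_{t\le n}\|F_t-a'\|^2\Big)^{1/2}\ge\sqrt B-1\ge\sqrt B/2.$$
This proves (3).

*Case 2: $D=0$.* Write $F_t$ as in (1), and put
$$q_t=\|c_{t,0}-a\|,\qquad w_t=\sum_{1\le i<t}\|c_{t,i}\|^2.$$
Then $V=\sum_{t\le2n}(q_t^2+w_t)$. Let $v=10^{-7}\rho$ and $\mathcal G=\{V\le v\}$. Lemma 10 at degree one gives $Q_0(\mathcal G^c)\le216c_0/v\le0.01$. Because $w_t$ is nondecreasing, on $\mathcal G$ we have
$$\sum_{t\le2n}q_t^2\le v,\qquad w_t\le v/n\quad\text{for all }t\le n.\tag{4}$$

*Step 1: stopping.* Let $\nu$ now be the first $t\le n$ at which $\sum_{i\le t}q_i^2>v$ or $\|F_t-c_{t,0}\|>\Delta/4$, or $\infty$ if there is none. The vector
$$h_t=(a'-F_t)\mathbf 1\{t<\nu,\ t\le n\}$$
is determined before round $t$. When it is nonzero, its norm is at most $5\Delta/4+q_t$. Hence, on every sample path,
$$\sum_t\|h_t\|^2\le4B,\qquad\sum_t\|h_t\|^4\le20\gamma.\tag{5}$$
Let $\tilde P$ give $e_t$ the conditional law $\mathcal N(z_t^\top h_t,1)$. Then $\tilde P(\nu=\infty)=P_{a'}(\nu=\infty)$.

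*Step 2: decoupling the magnitudes.* Define a law $\tilde Q$ as follows. First draw all $(z_t,m_t)$ as under $Q_0$. Then draw the signs in order, with conditional means $\beta_t=\tanh(m_tz_t^\top h_t)$.

By Lemma 8, the conditional laws of the signs are the same under $\tilde P$ and $\tilde Q$. Only the magnitudes contribute to the divergence, so $\mathrm{KL}(\tilde P\|\tilde Q)\le30\gamma$ by (5). The total variation distance is at most $0.04$.

*Step 3: the learner stays put under $\tilde Q$.* Decompose
$$F_t-c_{t,0}=\sum_{1\le i<t}c_{t,i}\beta_i+\sum_{1\le i<t}c_{t,i}(s_i-\beta_i).$$
With $S=\sum_t\beta_t^2$, (5) gives $\mathbb E_{\tilde Q}S\le4B$. Hence $S\le400B$ except with probability $0.01$. On this event and $\mathcal G$, the first sum has norm at most $\sqrt{w_tS}\le20\sqrt v\,\Delta\le\Delta/8$ for every $t\le n$.

Given $\mathcal M$, the coefficients are constants. For fixed $t$, the second sum is then the endpoint of a martingale with increments bounded by $2\|c_{t,i}\|$. A Hilbert-space martingale started at zero, with increments bounded by constants $d_i$, reaches norm $x$ with probability at most $2\exp(-x^2/(2\sum d_i^2))$ (Pinelis, 1994, Theorem 3.5). On $\mathcal G$, by (4), the conditional probability that the second sum exceeds $\Delta/8$ in norm for some $t\le n$ is at most
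$$2n\exp\Big(-\frac B{512v}\Big)\le2n\Big(\frac{512v}B\Big)^2\le\frac{4(512v)^2}\gamma\le0.01.$$
Therefore $\tilde Q(\nu\le n)\le0.03$, and so $P_{a'}(\nu=\infty)\ge0.93$.

*Step 4: conclusion.* If $\nu=\infty$, then $\|F_t-a\|\le\sqrt v+\Delta/4<A/2$ for $t\le n$. Moreover,
$$\Big(\sum_{t\le n}\|F_t-a'\|^2\Big)^{1/2}\ge\sqrt B-\sqrt B/4-\sqrt v\ge\sqrt B/2.$$
This proves (3). □

**Completing the proof of Theorem 3.** Let $\Phi=\min\{\Delta_0^{-2},J^{1/(D+3)}\}$ and $\Delta=\Phi^{-1/2}\ge\Delta_0$. Fix a unit vector $u$. We bound the average regret over a random path in $\mathcal C$.

*Step 1: large $\Delta$.* Suppose $\Delta>\Delta_*$. Draw the coefficient afresh from $\{\pm Au/2\}$ at each round $kJ+1$, for $0\le k\le K$. Each of these rounds costs any learner at least $A^2/8$ on average. The regret is thus at least $KA^2/8\ge K\Phi\Delta_*^2A^2/8$.

*Step 2: the random path.* Suppose $\Delta\le\Delta_*$. Since $J\ge\Delta^{-2D-6}$, (2) gives
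$$M:=\lfloor J/(4n)\rfloor\ge\Delta^{-2D-2}.$$
Take $\lfloor(K+1)/3\rfloor\ge K/4$ consecutive stretches of $3J$ rounds. In the middle third of each, mark $2M$ consecutive blocks of $2n$ rounds. The coefficient alternates between $\pm\Delta u/2$. It changes once per stretch, at the start of an independently and uniformly chosen marked block. Every such path lies in $\mathcal C$.

*Step 3: summation.* Fix a stretch and a block $j\le M$. The change occurs at this block with probability $1/(2M)$, and later with probability at least $1/2$. The seed and the history before the block have the same law under both events.

Proposition 11 applies to the continuation from every seed and history. The expected squared error in block $j$ is therefore at least
$$\min\{c_0\Delta^{2D}/2,\ B/(16M)\}.$$
Summing over $j\le M$ and using (2) gives at least $\min\{c_0/2,\gamma/32\}\Delta^{-2}=c_0\Phi/2$ per stretch. The regret is at least $c_0K\Phi/16$. □

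**Remark 12** (Mini-batches)**.** Suppose each of the $T$ rounds supplies $w$ samples, all of which are charged. Write the residual vector as $s_tm_t$, with the first coordinate of $m_t$ positive. The mini-batch loss and the squared mini-batch gradient are then sign-blind.

Let $Z$ be the design matrix of a round and $\mu=Zh$. Lemma 8 holds with $\mu^\top m$ in place of $\mu m$ and with the bound $\|\mu\|^4/2$. Also $\mathbb E\|\mu\|^2=w\|h\|^2$ and $\mathbb E\|\mu\|^4\le3w^2\|h\|^4$. These are the only moments of the design used above. Multiplying all coefficients by $\sqrt w$ therefore gives Theorem 3 with $\sqrt wA$ and $\sqrt w\Delta_0$ in place of $A$ and $\Delta_0$.

## B Proof of Theorem 5: Sufficiency

**Roadmap.** Step 1 builds a good event. Step 2 shows that batches away from changes are cheap and raise no alarm. Steps 3–4 bound the cost that can escape the tests. Step 5 charges the probes, and Step 6 concludes part (i). Step 7 proves part (ii).

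Constants $C$ depend only on $(r,A,D)$. Let $b_t$ be the base vector in round $t$ and put $h_t=a_t-b_t$. For a set $I$ of data rounds, write $R_I=\sum_{t\in I}\|h_t\|^2$.

**Step 1: the good event.** Let $\mathcal E$ be the event that the following hold in every batch with $\|b\|\le A+1$.

- Every set $I$ of consecutive data rounds satisfies
$$\Big\|\sum_{t\in I}(e_tz_t-h_t)\Big\|\le\lambda\sqrt{|I|},\qquad\Big|\sum_{t\in I}(m_t^2-1-\|h_t\|^2)\Big|\le\lambda\sqrt{|I|}.\tag{6}$$
- A probe with $\|p_I\|\le1$ raises no alarm, and a completed probe with $\|p_I\|>3\lambda$ raises one.

Whether $t$ is a data round with $\|b_t\|\le A+1$ is determined before round $t$. On such rounds the summands in (6) are martingale differences with conditional sub-exponential norm at most $C$. Apply Bernstein's inequality for martingales, coordinatewise, to the first $k$ such rounds from a fixed time onward. The failure probability is at most $Ce^{-\lambda/C}$. There are at most $T^2$ choices of the time and of $k$.

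In a probe round, $e_t$ has law $\mathcal N(0,1+\|h_t-p_I\|^2)$ given the past. If $\|p_I\|\le1$, then $m_t>\lambda$ has probability at most $2e^{-\lambda^2/C}$. If $\|p_I\|>3\lambda$, the standard deviation is at least $2\lambda$, so all $\lambda$ rounds have $m_t\le\lambda$ with probability at most $2^{-\lambda}$. For large $C_0$, a union bound gives $\Pr(\mathcal E^c)\le T^{-4D-5}$.

Truncation ensures $\|b\|\le T^2$ and $\|p_I\|\le T^{2D}$ on every sample path. Hence $\mathcal E^c$ contributes at most $C$ to the regret. We work on $\mathcal E$ from now on.

By induction over batches, $\|b\|\le A+1$ throughout. Indeed, (6) for single rounds shows that truncation is inactive when $T\ge T_0$. The update from a batch $I$ then satisfies
$$\Big\|b_{\rm new}-\frac1{|I|}\sum_{t\in I}a_t\Big\|\le\frac\lambda{\sqrt{|I|}}\le1.\tag{7}$$
We record two more consequences of (6), valid for every cell $I$:
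$$\frac{\|g_I\|^2}{|I|}\le2R_I+2\lambda^2,\qquad R_I\le4\lambda\sqrt{|I|}\quad\text{if $I$ passes its loss test}.\tag{8}$$

**Step 2: clean batches.** Consider a batch that is not the first of its epoch. Call it *clean* if the coefficient is constant from the start of the preceding batch through its own last round, probes included. Call it *dirty* otherwise. There are at most $2K$ dirty batches.

The predecessor of a batch is at least half as long as the batch. By (7), the data rounds of a clean batch therefore have total squared error at most $2\lambda^2$. Each of its cells has $R_I\le2\lambda^2\le2\lambda\sqrt{|I|}$, so it passes the loss test by (6). By (8), $\|g_I\|\le3\lambda\sqrt{|I|}$, so any probe has $\|p_I\|\le1$.

Thus only dirty batches raise alarms, and there are at most $2K+1$ epochs. The first batch of an epoch has squared error at most $C\lambda^2$. The number of batches is at most $CK\lambda+(T/n)\mathbf 1\{D=0\}$. The data rounds of first and clean batches therefore contribute at most
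$$CK\lambda^3+2\lambda^2(T/n)\mathbf 1\{D=0\}.\tag{9}$$

**Step 3: probes stay small.** Let $D\ge1$. For a probed cell put
$$\phi_I=\frac{\|g_I\|^2}{9\lambda^2\sqrt n\,|I|},\qquad\text{so that}\qquad(\phi_I/r)^D\le\|p_I\|^2\le\phi_I^D.$$
If $|I|=n$, the cell has passed its loss test, and (8) gives $\phi_I\le1$. If $|I|>n$, both halves have passed their probes, so each has $\phi\le r(9\lambda^2)^{1/D}$. Moreover, $\phi_I$ is at most twice the larger of these two values. In either case,
$$\phi_I\le\bar\phi:=2r(9\lambda^2)^{1/D},\qquad1\le\bar\phi\le\bar\phi^{\,D}\le C\lambda^2.\tag{10}$$

**Step 4: dirty batches.** Let $I$ be a cell that has passed its tests and on which the coefficient is constant. If $|I|\le n$, then $R_I\le4\lambda\sqrt n$ by (8). If $|I|>n$, then $D\ge1$. Since $h_t$ is constant on $I$, (6) gives $\sqrt{R_I}\le\|g_I\|/\sqrt{|I|}+\lambda$. Together with (10), both cases yield
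$$R_I\le C\lambda^4\sqrt n.\tag{11}$$

Now take any dyadic sub-block of a dirty batch that was played in full and has a constant coefficient. If it has at least $2N$ rounds, its first half is a cell that passed, because the batch continued. Its squared error is twice that of this half. If it is shorter, its squared error is at most $C\lambda^2$. So (11) holds for all such sub-blocks, with a larger $C$.

Cut the played data rounds of the dirty batches at the changes. This gives at most $3K$ intervals, each a disjoint union of $O(\log T)$ dyadic sub-blocks. Adding (9), the total squared error $R$ over all data rounds satisfies
$$R\le CK\lambda^5\sqrt n+2\lambda^2(T/n)\mathbf 1\{D=0\}.\tag{12}$$

**Step 5: probe rounds.** Let $D\ge1$. A probe round has squared error at most $2\|h_t\|^2+2\|p_I\|^2$.

Consider the first term. A maximal run of probe rounds has length at most $C\lambda^2$. It directly follows a cell $I$ of length $n$ with the same base vector. These pairs of a cell and a run occupy disjoint time intervals. If the coefficient is constant over a pair, the run contributes at most $C\lambda^2R_I/n\le CR_I$. At most $K$ pairs contain a change, and each of those runs contributes at most $C\lambda^2$. The first terms thus sum to at most $CR+CK\lambda^2$.

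For the second term, use (8). If $R_I\le\lambda^2$, then $\phi_I\le n^{-1/2}$. Otherwise $\phi_I\le R_I/\lambda^3$, because $\sqrt n\ge\lambda$, and then (10) gives $\phi_I^D\le CR_I/\lambda$. In both cases,
$$\lambda\|p_I\|^2\le\lambda n^{-D/2}+CR_I.$$
At most $2T/n$ cells are probed, and each data round lies in $O(\log T)$ cells. The second terms sum to at most $C\lambda Tn^{-1-D/2}+C\lambda R$.

**Step 6: proof of (i).** Combining (12) with Step 5 gives, for every $D\ge0$,
$$\mathrm{Reg}_T\le C\big(K\lambda^6\sqrt n+\lambda^2Tn^{-1-D/2}\big).$$
The chosen $n$ has $\sqrt n\le C\lambda J^{1/(D+3)}$. Since $T\le3KJ$, it also has $Tn^{-1-D/2}\le3KJ^{1/(D+3)}$. This proves (i).

**Step 7: proof of (ii).** There are now no probes and no cap. Let the $k$-th change occur at round $\tau_k$ and have size $\Delta_k$, and put $\tau_0=1$. Let $N_k$ be the least power of two with $N_k\ge N$ and $N_k>256\lambda^2\Delta_k^{-4}$. The hypothesis gives $N_k\le J/1000$.

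We show by induction that an alarm occurs in the window $W_k$ of $2N_k$ rounds starting at $\tau_k$. By the preceding alarm, or trivially when $k=1$, some epoch starts at or after $\tau_{k-1}$ and at least $J/2$ rounds before $\tau_k$. By Step 2 it is still running at $\tau_k$. Its last completed batch then has length at least $J/8$.

Until an alarm, every base vector used in $W_k$ comes from a batch of length at least $J/8$ with at most $2N_k$ post-change rounds. By (7),
$$\|b_t-a_{\tau_k-1}\|\le16N_k\Delta_k/J+\lambda\sqrt{8/J}\le\Delta_k/2.$$
Hence $\Delta_k/2\le\|h_t\|\le3\Delta_k/2$ on these rounds.

Suppose no alarm occurred in $W_k$. The batches meeting $W_k$ are tiled by cells of length $N_k$, so $W_k$ would contain such a cell $I$ that passed its test. But $R_I\ge N_k\Delta_k^2/4>4\lambda\sqrt{N_k}$, which contradicts (8). This completes the induction.

The rounds from $\tau_k$ to the first alarm have squared error at most $\frac92N_k\Delta_k^2\le C\lambda^2(1+\Delta_0^{-2})$. Every other round has the same coefficient as all earlier rounds of its epoch. By (7), these other rounds contribute at most $C\lambda^2$ per batch, and hence at most $CK\lambda^3$ in total. Since $\Delta_0\le A$, the regret is at most $CK\lambda^3\Delta_0^{-2}$. □
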